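# Recognizing Demand: Learning and Earning When Demand Curves Do Not Cross

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keskin and Zeevi showed that if an unknown linear demand curve moves with quadratic variation $B$ over $T$ periods, the minimax regret of dynamic pricing is of order $B^{1/3}T^{2/3}$. Their policies attain this rate by discarding old data. We ask what happens when demand rises and falls but its curves never cross. The seller knows neither the family of curves nor its current member. We prove that the minimax regret is then of order $T^{3/5}+\sqrt{BT}$, and we find the exact order when crossings are allowed at a limited number of times. A single policy that knows none of these budgets attains all of the rates within a factor $\sqrt{\log T}$. For demand driven smoothly by one hidden factor, the rate $B^{1/3}T^{2/3}$ is unavoidable if and only if optimal revenue has a critical point as a function of the factor.

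*Key words:* dynamic pricing, changing environment, ordered demand, quadratic variation, minimax regret.

## 1. Introduction.

### 1.1. Background and overview.

A hotel has busy weeks and slow weeks. It cannot predict which will come next, and it does not know how price sensitivity differs between them. It may still be confident that a week that sells more rooms at one price would sell more at every price. Its demand curves then do not cross, and current sales reveal which past weeks resemble the present one.

Keskin and Zeevi [11] study a seller whose linear demand curve moves arbitrarily within a quadratic variation budget. Their lower bound switches between two curves that intersect at an optimal price. Their numerical example, however, varies only the slope, so no two of its curves cross at a feasible price. This suggests a question: how much of the cost of changing demand is due to movement, and how much to crossing?

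### 1.2. Main contributions and qualitative insights.

**The minimax rate.** Suppose the horizon can be split into $S$ intervals, called *spells*, within each of which no two demand curves cross. The spells are unknown to the seller. Every environment has this property for some $S\le T$. For $1\le B\le T$, we show that the minimax regret is, up to constants,

$$\rho(T,B,S):=\sqrt{BT}+\min\Big\{\big(S\,(S\wedge B)\big)^{1/5}T^{3/5},\;B^{1/3}T^{2/3}\Big\},\tag{1.1}$$

where $\wedge$ denotes the minimum.

| Number of spells | Order of minimax regret |
|---|---|
| $S=1$ | $\sqrt{BT}+T^{3/5}$ |
| $1\le S\le B$ | $\sqrt{BT}+S^{2/5}T^{3/5}$ |
| $B\le S\le B^{2/3}T^{1/3}$ | $(BS)^{1/5}T^{3/5}$ |
| $S\ge B^{2/3}T^{1/3}$ | $B^{1/3}T^{2/3}$ |

The last row is the rate in [11]. The first row is of smaller order whenever $B=o(T)$, and it is unaffected by volatility until $B$ reaches $T^{1/5}$.

**On the value of old data.** In [11], data stay useful for about $(T/B)^{2/3}$ periods. A seller who restarts at that frequency gains nothing from the absence of crossings. To attain the first row, restarts must be spaced by at least a constant multiple of $T\wedge(T/B)^{5/4}$ periods.

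**On which changes are expensive.** Our adaptive policy satisfies a bound for each individual environment. In that bound, a learned curve expires only when a nearby curve crosses it close to the optimal price. For one-factor models this yields an exact criterion: the $T^{2/3}$ rate applies precisely when the factor can move without changing optimal revenue to first order.

**Organization of the paper.** Section 2 gives the model. Section 3 establishes (1.1) and the result on restarts. Section 4 treats unknown budgets, Section 5 treats one-factor models, and Section 6 concludes. Complete proofs are in the appendices.

### 1.3. Related literature.

The closest work is [11]. Jiang and Zhao [9] recently obtained, in a contextual model, the better of the $B^{1/3}T^{2/3}$ rate and the $\sqrt{sT}$ rate for $s$ stationary segments, up to logarithms and without knowing $B$ or $s$. Both of their measures count changes whether or not curves cross. An environment with $S=1$ can have $s=T$.

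It is known that separation between demand curves makes pricing easier when the family of curves is *known*. Broder and Rusmevichientong [5] show this for static demand, and Besbes and Zeevi [3] for one switch between two given curves. Den Boer [7] tracks market size under a known price response. In economics, Klemperer and Meyer [12] observe that a supply function lets a firm respond optimally to a one-dimensional demand shock of known form. Our seller has to learn the family while moving through it.

The exponent $3/5$ appears in Chen and Gallego [6] for pricing with one observed covariate. Here the state is hidden, adversarial, and visible only through sales at the seller's own prices. Recurring environments are studied for experts and finite-armed bandits in [4, 13].

Several of our tools are standard. The two-point testing argument follows [5, 11]. Lemma 2 is an exponential weights inequality of the type in [10], and turning online regression into decisions follows [8]. Random checks of several lengths come from Auer, Gajane and Ortner [1], and are also used in [9].

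## 2. Problem formulation.

**Basic model elements.** We use the model of [11]. Identify $\theta=(\alpha,\beta)$ with the curve $\theta(p)=\alpha+\beta p$. In period $t=1,\dots,T$, the seller charges $p_t\in[\ell,u]$, where $0<\ell<u$, and observes

$$D_t=\theta_t(p_t)+\epsilon_t .$$

The shocks are i.i.d. with mean zero, variance $\sigma^2>0$, and a finite moment generating function near zero. The unknown sequence $\boldsymbol\theta=(\theta_1,\dots,\theta_T)$ is fixed in advance. It takes values in a compact rectangle $\Theta\subset\mathbb R\times(-\infty,0)$ with nonempty interior.

Revenue $r(p,\theta)=p\,\theta(p)$ is maximized at $\varphi(\theta)=-\alpha/(2\beta)$, with value $r^*(\theta)$. Optimal prices are assumed interior, so we can fix $\mu\in(0,1]$ with $\varphi(\Theta)\subset[\ell+2\mu,u-2\mu]$. Note that $\varphi$ is Lipschitz on $\Theta$.

**Changing demand environment.** The quadratic variation is

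$$V_{\boldsymbol\theta}=\sup_{t_0<\dots<t_k}\sum_{i=1}^k\|\theta_{t_i}-\theta_{t_{i-1}}\|^2 .$$

In particular, squared increments over non-overlapping time intervals sum to at most $V_{\boldsymbol\theta}$.

Two curves *cross* on a price interval if their difference takes both strictly positive and strictly negative values there. The interval is $[\ell,u]$ unless another is named. Let $\mathcal V(T,B,S)$ be the set of sequences with $V_{\boldsymbol\theta}\le B$ that split into at most $S$ spells.

**Policies and performance metric.** A policy $\pi$ chooses each price from past observations. Unlike [11], we also allow randomization. The regret is

$$\Delta^\pi_{\boldsymbol\theta}(T)=\mathbb E\sum_{t=1}^T\Big(1-\frac{r(p_t,\theta_t)}{r^*(\theta_t)}\Big)=\mathbb E\sum_{t=1}^T\frac{(p_t-\varphi(\theta_t))^2}{\varphi(\theta_t)^2},$$

and $\mathcal R^\pi(T,B,S)$ is its supremum over $\mathcal V(T,B,S)$.

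Throughout, $T\ge8$, $1\le B\le T$, and $S$ is a positive integer. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\Theta,\ell,u,\mu$ and the shock distribution.

## 3. Analysis of the problem with known budgets.

### 3.1. A lower bound on regret.

**Theorem 1. (lower bound on regret)** *If the shocks are Gaussian, every policy satisfies $\mathcal R^\pi(T,B,S)\ge c\,\rho(T,B,S)$.*

*Proof sketch.* Switching between two parallel curves costs $\sqrt{BT}$. For the other term, nature raises demand through $M$ levels in each spell and hides a small rotation at each level. The levels are spaced so that the rotated curves do not cross. The seller faces $SM$ independent learning problems and loses $\sqrt{SMT}$. The size of $\Theta$ and the budget $B$ limit how large $M$ can be.

### 3.2. An estimator based on recognition.

If a list of curves is nearly free of crossings, one point on the current curve suffices to find that curve in the list.

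**Lemma 1. (recognition from one point)** *Let $\theta\in\Theta$, $p\in[\ell,u]$, $y\in\mathbb R$, $a\in(0,1]$ and $\delta\ge0$. Let $G\subset\mathbb R^2$ be a finite set such that*

1. *some member of $G$ is within $\delta$ of $\theta$;*
2. *every member of $G$ is within $\delta$ of a vector that does not cross $\theta$ on $[p-a,p+a]$.*

*Then any $\vartheta\in G$ minimizing $|\vartheta(p)-y|$ satisfies $\|\vartheta-\theta\|\le (C/a)\big(\delta+|y-\theta(p)|\big)$.*

**Forecasters.** A *forecaster* $f=(n,G_1,\dots,G_T)$ consists of a window length $n$ and finite subsets $G_t$ of a fixed bounded neighborhood of $\Theta$. Let $\bar p_t$ and $\bar D_t$ be the average price and demand over the $n$ periods before $t$. The forecast $\vartheta_t^f$ is the member of $G_t$ minimizing $|\vartheta(\bar p_t)-\bar D_t|$, with a fixed rule for ties. If fewer than $n$ periods have been observed, or $G_t$ is empty, the forecast is a fixed point of $\Theta$.

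**The pricing routine.** The seller learns which forecaster to trust. The routine takes a finite family of forecasters, an initial probability distribution $w$ on it, and an experiment size $h\in(0,\mu]$. In period $t$ it does the following.

1. Average the forecasts under the current weights, and let $\hat\theta_t$ be the projection of this average onto $\Theta$.
2. Put $x_t=\varphi(\hat\theta_t)$ and charge $p_t=x_t+hs_t$, where $s_t$ is an independent uniform sign.
3. Form the vector $Z_t=D_t\,(1-x_ts_t/h,\;s_t/h)$.
4. Multiply the weight of each $f$ by $\exp(-\eta h^2\|Z_t-\vartheta^f_t\|^2)$, and normalize.

Here $\eta>0$ is a sufficiently small constant.

**Lemma 2. (cost of finding a good forecaster)** *Suppose the routine is used on a set $\mathcal T$ of periods, where membership of $t$ is decided before $s_t$ and $\epsilon_t$ are drawn. For every $\boldsymbol\theta$ and $f$,*

$$\mathbb E\sum_{t\in\mathcal T}\|\hat\theta_t-\theta_t\|^2\le4\,\mathbb E\sum_{t\in\mathcal T}\|\vartheta_t^f-\theta_t\|^2+\frac{4}{\eta h^2}\log\frac1{w(f)} .$$

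The factor $h^{-2}$ multiplies only the last term. This is why forecasters are scored against $Z_t$, which is unbiased for $\theta_t$. Scoring their sales predictions would, in the usual analysis, also multiply the first term by $h^{-2}$.

### 3.3. Designing a rate optimal policy.

Set $\delta^2=\rho(T,B,S)/(2T)$. Then $\delta\le1$.

**Lemma 3. (a small family of lists)** *There is a family $\mathcal G$ of sequences $(G_1,\dots,G_T)$, with $\log|\mathcal G|\le C\delta^4T$, that has the following property. For each $\boldsymbol\theta\in\mathcal V(T,B,S)$, there are a member of $\mathcal G$ and numbers $\delta_t$ with $\sum_t\delta_t^2\le CT\delta^2$ such that, for every $t$,*

1. *some element of $G_t$ is within $\delta_t$ of $\theta_t$;*
2. *every element of $G_t$ is within $\delta_t$ of a vector that does not cross $\theta_t$.*

The family is small because it records which curves occur in a spell, but not when they occur. Sales supply the timing.

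The *recognition policy* runs the routine in every period, with $h=\mu\delta$, window length $n=\lceil\sqrt{T/B}\rceil$, and uniform initial weights on $\mathcal G$.

**Theorem 2. (rate optimality)** *The recognition policy satisfies $\mathcal R^\pi(T,B,S)\le C\rho(T,B,S)$.*

### 3.4. The cost of restarting.

Periodic restarting is a standard way to forget old data [2]. Say that a policy *restarts every $W$ periods*, where $W\le T$, if its prices in each epoch $\{jW+1,\dots,(j+1)W\}$ use no observations from earlier epochs.

**Theorem 3. (restarts are as costly as crossings)** *If the shocks are Gaussian and $\pi$ restarts every $W$ periods, then $\mathcal R^\pi(T,B,1)\ge c\,\rho(T,B,\lfloor T/W\rfloor)$.*

For $W\le(T/B)^{2/3}$, this bound is of order $B^{1/3}T^{2/3}$. When $B=o(T)$, comparison with $\rho(T,B,1)$ shows that rate optimality requires $T/W=O(1+B^{5/4}T^{-1/4})$. In particular, for fixed $B$, a rate optimal policy can restart only a bounded number of times.

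## 4. Unknown budgets and unknown crossings.

### 4.1. Catalogs.

For $m\in(0,1]$, call $\theta'$ *$m$-confusable* with $\theta$ if $\|\theta'-\theta\|\le m$ and the two curves cross on $[\varphi(\theta)-m,\varphi(\theta)+m]$.

An *entry* is a point of $\Theta$ together with an interval of periods during which it is *active*. A *$(\delta,m)$-catalog* for $\boldsymbol\theta$ is a list of entries such that, in every period $t$,

1. some active entry is within $\delta$ of $\theta_t$;
2. every active entry is within $\delta$ of a vector that is not $m$-confusable with $\theta_t$.

Let $N_{\boldsymbol\theta}(\delta,m)$ be the smallest length of such a catalog, so $1\le N_{\boldsymbol\theta}(\delta,m)\le T$. It counts the curves that must be learned, including those that must be learned again after a harmful crossing.

### 4.2. An adaptive policy.

**Forecasters and weights.** Fix a $1/T$-net of $\Theta$ with $O(T^2)$ points. A *description* consists of two integers $n,1/b\in\{1,\dots,T\}$ and two lists of entries with points in the net. The entries of the second list are called *centers*. The description defines a forecaster with window length $n$, where $G_t$ consists of the active points of the first list that lie within $b$ of an active center.

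There are at most $T^{CN}$ descriptions whose lists have total length $N$. For $1\le N\le 2T$, spread mass $2^{-N}$ evenly over them, and then normalize. Each description of length $N$ has

$$\log(1/w(f))\le CN\log T.\tag{4.1}$$

**Audits.** Put $L=\log T$, and let $\mathcal K$ be the set of powers of two in $[L,T]$. An *audit* of length $k\in\mathcal K$, begun in period $t$, alternates between the prices $\ell+\mu$ and $u-\mu$ for $k$ periods. Let $\tilde\theta$ be the line through the two sample means of demand. The audit raises an *alarm* if

$$\|\tilde\theta-\hat\theta_t\|>2A\sqrt{L/k},$$

where $A$ is a sufficiently large constant. An audit cut short by the horizon raises no alarm.

**Stages.** The *adaptive policy* runs in stages $j=0,1,\dots$, with $v_j=2^jL/\sqrt T$. If $v_j>1$, it charges a fixed price until the end. Otherwise it starts the routine afresh, with $h=\mu\sqrt{v_j}$ and only the data of the current stage.

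Call a period *free* if no earlier audit is still running. In a free period, the policy computes $\hat\theta_t$ and begins an audit of length $k\in\mathcal K$ with probability $v_j/(Lk)$. These probabilities sum to at most $1/2$. If no audit begins, it uses the routine. The stage ends at its $4^j$-th alarm.

### 4.3. Performance of the adaptive policy.

**Theorem 4. (a bound for every environment)** *For each $m\in(0,1]$ there is a constant $C_m$ such that, for all $\boldsymbol\theta\in\Theta^T$ and $\delta\ge0$, the adaptive policy satisfies*

$$\Delta^\pi_{\boldsymbol\theta}(T)\le C_m\Big(T\delta^2+\sqrt{T\big(V_{\boldsymbol\theta}+N_{\boldsymbol\theta}(\delta,m)\big)\log T}+\sqrt T\log T\Big).$$

The policy does not use $B$, $S$, $\delta$ or $m$.

**Corollary 1. (simultaneous near-optimality)** *The adaptive policy satisfies $\mathcal R^\pi(T,B,S)\le C\rho(T,B,S)\sqrt{\log T}$ for all $B$ and $S$. If $\boldsymbol\theta$ has at most $s$ constant segments, its regret is also at most $C(\sqrt{sT\log T}+\sqrt T\log T)$.*

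The seller therefore need not assume that curves do not cross. Up to logarithms, the policy keeps the known guarantees for smooth and bursty change, and it improves on them polynomially when crossings are rare.

## 5. One-factor demand environments.

Let $\gamma:[0,1]\to\Theta$ be twice continuously differentiable, with $\gamma'\neq0$ everywhere. Consider sequences $\theta_t=\gamma(z_t)$ with $V_{\boldsymbol\theta}\le B$, where the factor $z_t$ is hidden. Curves in this family may cross. Put $R(z)=r^*(\gamma(z))$.

**Theorem 5. (a dichotomy)** *The following hold, with constants that may depend on $\gamma$.*

*(a) If $R'$ has no zero, the adaptive policy, which does not know $\gamma$, has regret at most $C(T^{3/5}+\sqrt{BT})\sqrt{\log T}$ on every such sequence.*

*(b) If $R'$ has a zero and the shocks are Gaussian, every policy, even one that knows $\gamma$, has regret at least $cB^{1/3}T^{2/3}$ on some such sequence.*

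The reason is the envelope identity

$$R'(z)=p^*\;\gamma'(z)\cdot(1,p^*),\qquad p^*=\varphi(\gamma(z)).\tag{5.1}$$

To first order, a change shows up in sales at the optimal price exactly when it changes optimal revenue.

## 6. Concluding remarks.

**Two time scales.** Without crossings, the optimal policy uses the last $\sqrt{T/B}$ periods to locate the current demand level. It uses the entire history to learn which curve belongs to that level. The single window of length $(T/B)^{2/3}$ in [11] lies between these two scales.

**Limits of the analysis.** We have not shown that the logarithmic factor in Corollary 1 is necessary, or that the bound in Theorem 5(a) is sharp for smooth $\gamma$. Theorem 3 concerns restarts and does not cover general moving windows, in which recent prices can carry older information. Finally, our policies average over large families of forecasters, and we have not addressed efficient implementation.

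## Appendix A: Proofs of Theorems 1 and 3.

**Lemma A.1.** *Let the shocks be Gaussian. Let $\theta^0,\theta^1\in\Theta$ have optimal prices $\varphi_0,\varphi_1$ with $|\varphi_1-\varphi_0|\ge\delta/\kappa$, and suppose that*

$$(\theta^1(p)-\theta^0(p))^2\le\kappa^2\delta^2(p-\varphi_0)^2+\frac{\sigma^2}{2\tau}\qquad\text{for all }p\in[\ell,u].$$

*Suppose the parameter equals $\theta^\omega$ on a block of $\tau$ periods, where $\omega$ is a fair bit independent of the information the policy can use at the start of the block. Then the expected regret on the block is at least $c\kappa^{-2}\min\{\tau\delta^2,\delta^{-2}\}$.*

**Proof.** Condition on that information and on the policy's randomization. Let $P_0,P_1$ be the laws of the block's observations. If $\mathbb E_0\sum_t(p_t-\varphi_0)^2\ge\sigma^2/(2\kappa^2\delta^2)$, the claim follows. Otherwise,

$$\mathrm{KL}(P_0\|P_1)=\frac1{2\sigma^2}\mathbb E_0\sum_t\big(\theta^1(p_t)-\theta^0(p_t)\big)^2\le\frac12 .$$

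By Pinsker's inequality, the measure $P_0\wedge P_1$ has mass at least $1/2$. Integrate the inequality $(p_t-\varphi_0)^2+(p_t-\varphi_1)^2\ge\delta^2/(2\kappa^2)$ against this measure and sum over the block. ∎

**Proof of Theorem 1.** Fix $\theta^\circ$ in the interior of $\Theta$ and a small constant $c_0$. In each construction, leftover periods keep the preceding parameter value. Worst-case regret is at least the average regret over the random bits.

*The term $\sqrt{BT}$.* Let $\tau=\lceil\sqrt{T/B}\rceil$ and $\delta=c_0\tau^{-1/2}$. On each of $\lfloor T/\tau\rfloor$ blocks, choose independently between $\theta^\circ$ and $\theta^\circ+(\delta,0)$. These curves are parallel, and $V_{\boldsymbol\theta}\le\delta^2T/\tau\le B$. Lemma A.1 gives regret at least $c$ per block, hence at least $c\sqrt{BT}$ in total.

*The second term.* Put

$$S'=S\wedge\lfloor(B^2T)^{1/3}\rfloor,\qquad M=\Big\lfloor (T/S')^{1/5}(1\wedge B/S')^{2/5}\Big\rfloor,\qquad\delta=c_0(S'M/T)^{1/4}.$$

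Then $M\ge1$ and

$$M\delta\le c_0(1\wedge B/S')^{1/2}.\tag{A.1}$$

For $1\le i\le M$ and $\omega\in\{0,1\}$, define

$$\theta^{i,0}=\theta^\circ+\big(2(u-\ell)i\delta,\,0\big),\qquad q_i=\varphi(\theta^{i,0}),\qquad\theta^{i,\omega}(p)=\theta^{i,0}(p)+\omega\delta(p-q_i).$$

By (A.1), these vectors lie in $\Theta$ for small $c_0$. Curves with different indices $i$ do not cross, because $|p-q_i|\le u-\ell$. Writing $\beta^\circ$ for the slope of $\theta^\circ$, we also have

$$\varphi(\theta^{i,1})-q_i=\frac{\delta q_i}{2|\beta^\circ+\delta|}.$$

Thus each pair $\theta^{i,0},\theta^{i,1}$ satisfies the hypotheses of Lemma A.1 with a constant $\kappa$.

Use $S'$ spells of a common integer length $W'\in[T/(2S'),T/S']$. Since $M\le(2W')^{1/5}$, we have $M\le W'$. Divide each spell into $M$ blocks of length $\tau=\lfloor W'/M\rfloor\ge T/(4S'M)$. In block $i$, use $\theta^{i,\omega}$ with a fresh fair bit $\omega$.

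The path has diameter at most $CM\delta$ and total length at most $CS'M\delta$. Quadratic variation is at most diameter times length, so (A.1) gives $V_{\boldsymbol\theta}\le Cc_0^2B\le B$.

By Lemma A.1, each of the $S'M$ blocks costs at least $c\sqrt{T/(S'M)}$. The total is at least

$$c\sqrt{S'MT}\ge c\big(S'(S'\wedge B)\big)^{1/5}T^{3/5}.$$

If $S'<S$, then $S'\ge(B^2T)^{1/3}/2\ge B/2$, and this is at least $cB^{1/3}T^{2/3}$. In either case it is at least a constant multiple of the minimum in (1.1). ∎

**Proof of Theorem 3.** Let $S=\lfloor T/W\rfloor$. Theorem 1 supplies the term $\sqrt{BT}$.

If $S\le(B^2T)^{1/3}$, use the second construction with $W'=W$, but reuse the same bits $\omega_1,\dots,\omega_M$ in every epoch. Only the curves $\theta^{i,\omega_i}$ occur, so the whole horizon is one spell. At the start of block $i$, the observations of the current epoch are independent of $\omega_i$. Lemma A.1 therefore gives the same bound as before.

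If $S>(B^2T)^{1/3}$, take $M=1$, $\delta=c_0(S/T)^{1/4}$, and a single bit. The environment is constant. Applying Lemma A.1 to each epoch gives regret at least $c\sqrt{ST}\ge cB^{1/3}T^{2/3}$. ∎

## Appendix B: Proofs of Lemmas 1–3 and Theorem 2.

**Proof of Lemma 1.** Put $z=|y-\theta(p)|$. Condition 1 and minimality give $|\vartheta(p)-y|\le z+C\delta$. Let $\theta'$ be the vector that condition 2 provides for $\vartheta$, and put $\zeta=\theta'-\theta$. Then $|\zeta(p)|\le2z+C\delta$.

The line $\zeta$ does not change sign on $[p-a,p+a]$, so its slope is at most $|\zeta(p)|/a$ in absolute value. Hence $\|\zeta\|\le C|\zeta(p)|/a$. Finally, $\|\vartheta-\theta\|\le\delta+\|\zeta\|$. ∎

**Proof of Lemma 2.** Write $\mathbb E_t$ for expectation conditional on everything that precedes the draw of $s_t$ and $\epsilon_t$. For $t\in\mathcal T$, we have $\mathbb E_tD_t=\theta_t(x_t)$ and $\mathbb E_t[s_tD_t]=h\beta_t$. Thus $\xi_t=Z_t-\theta_t$ has conditional mean zero. Also $h\|\xi_t\|\le C(1+|\epsilon_t|)$. The inequality $e^x\le1+x+x^2e^{|x|}$ then gives

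$$\mathbb E_te^{\lambda\cdot\xi_t}\le e^{C\|\lambda\|^2/h^2}\qquad\text{for }\|\lambda\|\le ch .$$

Put $d_t^f=\vartheta_t^f-\theta_t$, which is bounded, and $l_t^f=\|d_t^f\|^2-2d_t^f\cdot\xi_t$. For a sufficiently small constant $\eta$,

$$\mathbb E_te^{-\eta h^2l_t^f}\le e^{-\eta h^2\|d^f_t\|^2/2}\le1-\tfrac14\eta h^2\|d_t^f\|^2 .$$

The score $\|Z_t-\vartheta_t^f\|^2$ differs from $l^f_t$ by a term that does not depend on $f$. The weights $w_t$ in period $t$ are therefore proportional to the summands of

$$\Phi_t=\sum_fw(f)\exp\Big(-\eta h^2\sum_{i<t,\ i\in\mathcal T}l_i^f\Big).$$

For $t\in\mathcal T$, Jensen's inequality, convexity, and the projection property give

$$\mathbb E_t\log\frac{\Phi_{t+1}}{\Phi_t}\le-\frac{\eta h^2}4\sum_fw_t(f)\|d_t^f\|^2\le-\frac{\eta h^2}4\|\hat\theta_t-\theta_t\|^2 .$$

Sum over $t$, use $\Phi_1=1$, and compare with

$$\mathbb E\log\Phi_{T+1}\ge\log w(f)-\eta h^2\,\mathbb E\sum_{t\in\mathcal T}\|d_t^f\|^2 .\qquad∎$$

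**Proof of Lemma 3.** *Step 1: align the spells.* Cut the horizon into cells of length $\lceil\delta^2T/B\rceil$, the last possibly shorter. Since $\delta^2T/B\ge1/2$, this length is at most $2\delta^2T/B$. The number of cells is $K\le2B/\delta^2$.

Fix $\boldsymbol\theta\in\mathcal V(T,B,S)$. On each cell that meets more than one spell, replace $\theta_t$ by its first value in that cell. Call the result $\boldsymbol\theta'$. Then

$$V_{\boldsymbol\theta'}\le B,\qquad\sum_t\|\theta_t-\theta'_t\|^2\le2T\delta^2.$$

Moreover, $\boldsymbol\theta'$ splits into at most $J=\min\{2S,K\}$ spells, each a union of cells.

*Step 2: round the curves.* Represent a curve by the pair $(\theta(\ell),\theta(u))$. Two curves do not cross exactly when these pairs are comparable coordinatewise. Rounding both coordinates down to multiples of $\delta$ preserves comparability.

Let $G_t$ be the set of rounded values of $\boldsymbol\theta'$ in the spell containing $t$. It is a chain in the lattice $(\delta\mathbb Z)^2$. Both conditions of the lemma hold with $\delta_t=C\delta+\|\theta_t-\theta_t'\|$. For the second, note that if $\theta'_i$ does not cross $\theta'_t$, then $\theta'_i+\theta_t-\theta'_t$ does not cross $\theta_t$. Let $\mathcal G$ consist of all sequences obtained in this way.

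*Step 3: count the chains.* Put $\Lambda=\sqrt{J(J\wedge B)}/\delta$. Then $1/\delta\le\Lambda$, and $J\le\sqrt2\Lambda$ because $J\le2B/\delta^2$.

Walk through the first spell's chain in increasing order, move to the bottom of the next chain, and continue in this way, always along shortest lattice paths. The walk has at most $2J$ legs, each of which traverses one chain or joins two chains. Each leg takes at most $Cd/\delta+2$ steps, where $d$ is the distance between two values of $\boldsymbol\theta'$ in the same spell or in adjacent spells.

The corresponding time intervals form three non-overlapping families: those within a spell, those leaving an odd-numbered spell, and those leaving an even-numbered spell. Hence $\sum d^2\le3B$. Each $d$ is also bounded, so $\sum d\le C\min\{J,\sqrt{JB}\}$. The walk therefore has at most $C\Lambda$ steps.

The chains are determined by the starting point, for which there are at most $C\delta^{-2}$ choices, and a word of length at most $C\Lambda$. The word uses six letters: four directions, "record this point," and "begin the next chain." This gives at most $e^{C\Lambda}$ possibilities.

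*Step 4: count the spell boundaries.* There are at most $(eK/J)^J$ choices. Since $B/(J\delta^2)=\max\{1,B/J\}(\Lambda/J)^2$, the inequality $\log x\le x$ gives

$$J\log(eK/J)\le2J+B+2\Lambda .$$

Thus $\log|\mathcal G|\le C(B+\Lambda)$.

From $\rho\ge\sqrt{BT}$ we get $B\le4\delta^4T$. If the first term attains the minimum in (1.1), then $\delta^5T\ge c\sqrt{S(S\wedge B)}$, and $J\le2S$ gives $\Lambda\le C\delta^4T$. Otherwise $\delta^6\ge B/(8T)$, and $J\le K$ gives $\Lambda\le\sqrt2B/\delta^2\le C\delta^4T$. ∎

**Proof of Theorem 2.** For $t>n$, put $y_t=\bar D_t-\theta_t(\bar p_t)$. By linearity of demand, whatever prices were charged,

$$y_t^2\le\frac Cn\sum_{i=1}^n\|\theta_{t-i}-\theta_t\|^2+2\Big(\frac1n\sum_{i=1}^n\epsilon_{t-i}\Big)^2 .$$

Splitting the periods into residue classes modulo $i$ gives $\sum_t\|\theta_{t-i}-\theta_t\|^2\le iV_{\boldsymbol\theta}$. Hence

$$\mathbb E\sum_{t>n}y_t^2\le C(nV_{\boldsymbol\theta}+T/n).\tag{B.1}$$

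All prices, and thus all $\bar p_t$, lie in $[\ell+\mu,u-\mu]$. Let $f$ be the forecaster supplied by Lemma 3. Lemma 1 with $a=\mu$ gives

$$\mathbb E\sum_t\|\vartheta_t^f-\theta_t\|^2\le C(n+T\delta^2+nB+T/n)\le C\rho .$$

Since $(p_t-\varphi(\theta_t))^2\le2h^2+C\|\hat\theta_t-\theta_t\|^2$, Lemma 2 bounds the regret by

$$C\big(Th^2+\rho+h^{-2}\log|\mathcal G|\big)\le C\rho .\qquad∎$$

## Appendix C: Proofs of the results in Section 4.

Write $V=V_{\boldsymbol\theta}$. Call $k\in\mathcal K$ *calm at $t$* if $t+k-1\le T$ and $\|\theta_{t+i}-\theta_t\|^2\le L/k$ for $0\le i<k$. If $k$ is calm, so is every smaller length. Let $g_t=L/k$ for the largest calm $k$, and let $g_t=1$ if there is none.

For a free period $t$, put $e_t=\|\hat\theta_t-\theta_t\|$. Let $a_t$ be the conditional probability that an audit begins at $t$ and raises an alarm.

**Lemma C.1.** *We have $\sum_tg_t\le C\sqrt{TL(1+V)}$. Moreover, in each free period of a stage with $v=v_j\le1$,*

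$$a_t\le C\frac v{L^2}(e_t^2+g_t),\qquad e_t^2\le C\Big(\frac{L^2}va_t+g_t\Big).\tag{C.1}$$

**Proof.** Considering residue classes modulo $k$ shows that $k$ fails to be calm in at most $k+k^2V/L$ periods. If $k$ is the smallest length that is not calm at $t$, then $g_t\le2L/k$. So for any $k^*\in\mathcal K$,

$$\sum_tg_t\le\frac{TL}{k^*}+\sum_{k\in\mathcal K,\,k\le k^*}\frac{2L}k\Big(k+\frac{k^2V}L\Big)\le\frac{TL}{k^*}+CL^2+4k^*V .$$

Let $x=\sqrt{TL/(1+V)}$. If $x\ge2L$, choose $k^*\in(x/2,x]$. Otherwise $\sqrt{TL(1+V)}>T/2$, and $g_t\le1$ suffices. This proves the first claim.

Because $k\ge L$, Bernstein's inequality lets us choose a constant $A\ge\operatorname{diam}\Theta$ with the following property. An audit of calm length $k$ satisfies $\|\tilde\theta-\theta_t\|\le A\sqrt{L/k}$ with probability at least $1-1/T$. Such an audit raises an alarm with probability at most $1/T$ if $e_t\le A\sqrt{L/k}$. It raises one with probability at least $1/2$ if $e_t>3A\sqrt{L/k}$.

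Summing geometric series, we obtain

$$a_t\le\sum_{k\in\mathcal K}\frac v{Lk}\Big(\frac1T+\mathbb 1\{k\text{ not calm}\}+\mathbb 1\{ke_t^2>A^2L\}\Big)\le C\frac v{L^2}\Big(\frac1T+g_t+e_t^2\Big).$$

Since $g_t\ge1/T$, this is the first inequality in (C.1).

The second is immediate if $e_t^2<18A^2g_t$. Otherwise $g_t<1$, and the power of two $k\in(9A^2L/e_t^2,\,18A^2L/e_t^2]$ lies between $L$ and $L/g_t$. It is therefore calm, and

$$a_t\ge\frac v{2Lk}\ge\frac{ve_t^2}{36A^2L^2}.\qquad∎$$

**Proof of Theorem 4.** Replacing $\delta$ by $\max\{\delta,1/T\}$, we may assume $\delta\ge1/T$. Let $c_1\le1/2$ be a small constant, to be chosen independently of $m$, and put $b=1/\lceil1/(c_1m)\rceil$. If $\delta>b/8$, the theorem follows from the trivial bound $CT$. So assume $\delta\le b/8$. Write

$$N=N_{\boldsymbol\theta}(\delta,m),\qquad Q=T\delta^2+\sqrt{T(V+N)L}.$$

*Step 1: a good forecaster.* Round a shortest catalog to the net. The result is a $(2\delta,m)$-catalog, which we use as the first list.

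Next, split time greedily, opening a new interval whenever $\theta_t$ is more than $b/4$ from its value at the start of the current interval. This gives at most $1+16V/b^2$ intervals. Use their rounded initial values as centers. The active center is always within $b/2$ of $\theta_t$.

With $n=\lceil\sqrt{T/(1+V)}\rceil$, these lists describe a forecaster $f$. By (4.1), $\log(1/w(f))\le C_m(N+V)L$.

The set $G_t$ contains a point within $2\delta$ of $\theta_t$, and all its members are within $3b/2$ of $\theta_t$. Each member is also within $2\delta$ of a vector that is not $m$-confusable with $\theta_t$. That vector is within $2b\le m$ of $\theta_t$, so it does not cross $\theta_t$ on $[\varphi(\theta_t)-m,\varphi(\theta_t)+m]$.

If $|\bar p_t-\varphi(\theta_t)|\le m/2$, Lemma 1 applies with $a=m/2$. Otherwise the forecast error is at most $2b\le4c_1|\bar p_t-\varphi(\theta_t)|$. Hence, after the first $n$ periods of a stage,

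$$\|\vartheta_t^f-\theta_t\|^2\le C_m(\delta^2+y_t^2)+16c_1^2(\bar p_t-\varphi(\theta_t))^2 .\tag{C.2}$$

*Step 2: estimation error within a stage.* Condition on the history at the start of a stage with $v=v_j\le1$. Let $E$ be the expected sum of $e_t^2$ over the periods of the stage that use the routine.

The expected number of audit periods is at most $T|\mathcal K|v/L\le CvT$. Therefore

$$\mathbb E\sum_{t\in\text{stage}}(p_t-\varphi(\theta_t))^2\le C(E+vT).\tag{C.3}$$

By Jensen's inequality and the residue class bound used for (B.1), the expected sum of $(\bar p_t-\varphi(\theta_t))^2$ over the stage, after its first $n$ periods, is at most $C(E+vT+nV)$.

Note that $n+nV+T/n\le CQ$. Combining (B.1), (C.2) and Lemma 2 now gives

$$E\le C_m\Big(Q+\frac{Q^2}{vT}\Big)+Cc_1^2(E+vT),$$

where $C$ depends on neither $m$ nor $c_1$. For small $c_1$, it follows that

$$E\le C_m\Big(Q+\frac{Q^2}{vT}\Big)+Cc_1^2vT .\tag{C.4}$$

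*Step 3: late stages rarely end.* A free period uses the routine with conditional probability at least $1/2$. The expected sum of $e_t^2$ over free periods is thus at most $2E$.

The expected number of alarms in the stage is $\mathbb E\sum a_t$, and $4^jL^2=v^2T$. By Markov's inequality, Lemma C.1 and (C.4), the probability of reaching $4^j$ alarms is at most

$$\frac{C(E+Q)}{vT}\le C_m\Big(\frac Q{vT}+\frac{Q^2}{v^2T^2}\Big)+Cc_1^2 .$$

Fix $c_1$ small enough that the last term is at most $1/8$. The probability is then at most $1/4$ whenever $vT\ge C'_mQ$, for a suitable constant $C_m'$. Let $j^*$ be the first index with $v_{j^*}T\ge C_m'Q$. Stage $j^*+i$ is reached with probability at most $4^{-i}$.

*Step 4: total regret.* Stage $j$ has at most $4^j$ alarms. By (C.3) and the second inequality in (C.1), its conditional expected regret is at most

$$Cv_jT+C\,\mathbb E\sum_{t\in\text{stage}}g_t.$$

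This bound also holds for a final stage with $v_j>1$. The stages are disjoint, so the total regret is at most

$$C\sum_tg_t+CT\sum_jv_j\,\mathbb P(\text{stage }j\text{ is reached})\le CQ+Cv_{j^*}T\le C_m(Q+L\sqrt T).\qquad∎$$

**Proof of Corollary 1.** Take $m=\mu$, so that curves that do not cross are not $m$-confusable.

On the curves of one spell, the map $\theta\mapsto\theta(\ell)+\theta(u)$ preserves distances up to constants. A spell of diameter $d$ therefore has a $\delta$-net consisting of at most $C(1+d/\delta)$ of its own curves. The diameters of the spells sum to at most $C\sqrt{S(S\wedge B)}$. Alternatively, we may split time greedily at radius $\delta$ and use one entry per interval. These two catalogs give

$$N_{\boldsymbol\theta}(\delta,\mu)\le C\min\Big\{S+\frac{\sqrt{S(S\wedge B)}}\delta,\ 1+\frac B{\delta^2}\Big\}.$$

Let $\delta^2=\rho/(2T)$. If $S^3\le B^2T$, then $\delta^5T\ge c\sqrt{S(S\wedge B)}$ and $4\delta^4T\ge S$, so the first bound is at most $C\delta^4T$. Otherwise $\delta^6\ge B/(8T)$, and the second bound is at most $C\delta^4T$. Theorem 4, together with $\rho\ge T^{3/5}$, gives the first claim.

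If there are at most $s$ constant segments, then $N_{\boldsymbol\theta}(0,\mu)\le s$ and $V_{\boldsymbol\theta}\le Cs$. This gives the second claim. ∎

## Appendix D: Proof of Theorem 5.

Since $r^*(\theta)=-\alpha^2/(4\beta)$, its gradient is $(\varphi(\theta),\varphi(\theta)^2)$. This proves (5.1).

*(a)* Assume without loss of generality that $R'>0$. By (5.1) and compactness, there is $m_0>0$ such that $\gamma'(x)\cdot(1,p)>0$ whenever $|x-z|\le m_0$ and $|p-\varphi(\gamma(z))|\le m_0$. Also,

$$|z-z'|\le C|R(z)-R(z')|\le C\|\gamma(z)-\gamma(z')\| .$$

Integrating $\gamma'$ from $z$ to $z'$ shows that, for sufficiently small $m$, no two points of the family are $m$-confusable.

A $\delta$-net of $\gamma([0,1])$, active in all periods, is then a catalog. It has at most $C/\delta$ entries. Apply Theorem 4 with $\delta=T^{-1/5}$.

*(b)* Let $R'(z_0)=0$, $\theta^0=\gamma(z_0)$ and $p_0=\varphi(\theta^0)$. By (5.1), $\gamma'(z_0)$ is a nonzero multiple of $(-p_0,1)$. The derivative of $\varphi$ at $\theta^0$ in this direction is $p_0/(2|\beta^0|)\ne0$, where $\beta^0$ is the slope of $\theta^0$.

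Put $\tau=\lceil(T/B)^{2/3}\rceil$ and $\delta=c_0\tau^{-1/4}$. Let $\theta^1=\gamma(z_0\pm\delta)$, with the sign chosen so that the argument lies in $[0,1]$. For small $c_0$, Taylor's theorem gives

$$|\varphi(\theta^1)-p_0|\ge c\delta,\qquad(\theta^1(p)-\theta^0(p))^2\le C\delta^2(p-p_0)^2+C\delta^4,$$

and $C\delta^4\le\sigma^2/(2\tau)$.

On each of $\lfloor T/\tau\rfloor$ blocks, choose independently between $\theta^0$ and $\theta^1$. Then $V_{\boldsymbol\theta}\le C\delta^2T/\tau\le B$ for small $c_0$. Lemma A.1 gives regret at least $c\sqrt\tau$ per block, and hence at least $cB^{1/3}T^{2/3}$ in total. ∎
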